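# Estimating the Scale of Random Geometric Graphs on Euclidean Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random graph in which two nodes are joined with probability $f(\theta\langle X_i,X_j\rangle)$. The latent points $X_i$ have density proportional to $(1-\|x\|^2)^{\nu-1/2}$ on the unit ball, the link $f$ is known and the scale $\theta$ is not. For the power-law link $f(t)=1\wedge t^{-2}$, the estimation of $\theta$ was left open by Araya Valdivia. We determine the minimax rate for every $\nu$. For uniform latent points it is $n^{-3/4}(\log n)^{-1/4}$. For smooth monotone links and $\nu<3/2$ the rate is $n^{-(7-2\nu)/8}$, and we find the exact asymptotic constant. Thus every power strictly between the node rate $n^{-1/2}$ and the edge rate $n^{-1}$ is the optimal rate in some one-parameter graphon model. Smooth functions of subgraph densities remain at the rate $n^{-1/2}$.

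## 1 Introduction

A dense latent space graph on $n$ nodes is built from $n$ latent points and about $n^2$ edge variables, and its parameters are typically estimated at one of two rates. In the stochastic block model, the class proportions are estimated at rate $n^{-1/2}$ and the connection probabilities at rate $n^{-1}$, just as if the labels were observed [4]. For regular parametric latent laws in random dot product graphs, hiding the latent points also costs nothing asymptotically [2].

In this paper we show that the random geometric graph on the ball of Araya Valdivia [1] behaves differently. To obtain heterogeneous degrees, [1] introduces the link $t\mapsto 1\wedge\alpha/t^2$, and its final section asks how to estimate the resolution $\alpha$. This parameter is a scale, as is the slope of the logistic link in the experiments of [1]. For the power-law link, the edge density gives an error of order $n^{-1/2}$. We determine how far this can be improved.

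The answer depends on the latent density near the boundary. Changing the scale amounts to changing the radius of the ball, and the graph reveals each latent norm up to noise of order about $n^{-1/2}$. One is therefore estimating the endpoint of a distribution from slightly blurred observations. For uniform latent points, about $\sqrt n$ nodes lie in the blurred layer, which leads to the rate $n^{-3/4}$.

There are two difficulties. For the lower bound, revealing the latent points gives away too much, while the nodes left hidden interact through their common edges. For the upper bound, norms estimated from degrees, as in [1], share an error of order $n^{-1/2}$, which exceeds the target accuracy. We construct norm estimates whose errors are independent up to a remainder of order nearly $n^{-1}$.

Endpoint estimation from independent observations is classical, both without noise [10, 20] and with Gaussian noise [16]. Our constant is a smoothed Fisher information in the sense of [9]. For graphs, [13, 21] prove asymptotic normality of estimates of individual latent positions, [3] develops the method of moments, and [6] estimates a connection radius by counting edges. In [5] the uniform rate for a connection parameter drops to $n^{-1/2}$ near degenerate block models, whereas our rates hold around every parameter value. Fast rates for the different problem of ordering the nodes are obtained in [11]. To our knowledge, neither a matching lower bound nor a rate faster than $n^{-1/2}$ was known for the problem studied here.

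### 1.1 Notation

We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, $\mathrm B$ for the Beta function, and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $d,\nu,f$ and the parameter set $\Theta$. Bounds are uniform over $\theta\in\Theta$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$.

## 2 Random geometric graphs with unknown scale

Fix $d\ge2$ and $\nu>-1/2$, and put $b=\nu+\frac12$. Let $X_1,\dots,X_n$ be independent with law $F_\nu$, whose density on the unit ball of $\mathbb R^d$ is proportional to $(1-\|x\|^2)^{b-1}$. The uniform law corresponds to $b=1$. Given these points, the entries $A_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli variables with means
$$p_{ij}=f(\theta\langle X_i,X_j\rangle).$$
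Only $\theta\in\Theta=[\theta_-,\theta_+]$ is unknown, where $0<\theta_-<\theta_+$. Let $P_\theta$ be the law of $A$. We consider two kinds of links.

- **(P) The power-law link.** Here $f(t)=1\wedge t^{-2}$ and $\theta_->1$. This is the model of [1, Sec. 5] with $\alpha=\theta^{-2}$.
- **(R) Regular links.** On $[-\theta_+,\theta_+]$, $f$ is $C^2$, $0<f<1$ and $f'\neq0$. Examples are the logistic link and, if $\theta_+<1$, the linear link $(1-t)/2$. By complementing the graph we may assume $f'>0$.

Put $\ell_n=\log n$ in case (P) and $\ell_n=1$ in case (R).

### 2.1 The depth of a node

Set $Y_i=\sqrt\theta X_i$, $G_{ij}=\langle Y_i,Y_j\rangle$ and $Q_i=\|Y_i\|^2$, so that $p_{ij}=f(G_{ij})$. Since $\|X_i\|^2$ has law $\mathrm{Beta}(d/2,b)$, the *depth* $\theta-Q_i$ has density
$$a(\theta)\,y^{b-1}(1-y/\theta)^{d/2-1}\quad(0<y<\theta),\qquad a(\theta)=\frac{1}{\theta^b\,\mathrm B(d/2,b)}.\tag{1}$$

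Let $w=f'^2/(f(1-f))$, and let $T$ be the first coordinate of $X_1$. In case (R), the Fisher information that one edge carries about $Q_i$, at depth zero, is
$$J(\theta)=\tfrac14\,\mathbb E\big[T^2w(\theta T)\big].$$
In case (P), $w(t)=4/(t^2(t^2-1))$ for $t>1$. This is not integrable at $1$, which is the origin of the factor $\ell_n$. Finally, define
$$g(x)=\int_0^\infty y^{b-1}\phi(x-y)\,dy,\qquad K_b=\int_{\mathbb R}\frac{g'^2}{g}.$$
Lemma 6 shows that $K_b<\infty$ for $b<2$.

## 3 Main results

Let $\mathcal R_n=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E_\theta(\hat\theta-\theta)^2$, where the infimum is over all functions of $A$. We begin with the question of [1].

**Theorem 1.** *In case (P), if $-1/2<\nu<3/2$, then*
$$\mathcal R_n\asymp n^{-(7-2\nu)/4}(\log n)^{-(3-2\nu)/4}.$$
*The same holds for the estimation of $\alpha=\theta^{-2}$.*

For regular links we also obtain the constant.

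**Theorem 2.** *In case (R), let $-1/2<\nu<3/2$ and*
$$I_n(\theta)=a(\theta)\,K_b\,J(\theta)^{1-b/2}\,n^{(7-2\nu)/4}.$$
*Then*
$$\lim_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\theta\in\Theta}\ I_n(\theta)\,\mathbb E_\theta(\hat\theta-\theta)^2=1.$$
*The lower bound is local. For every interior point $\theta_0$ of $\Theta$ and every $M>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{|\theta-\theta_0|\le M/\sqrt{I_n(\theta_0)}}I_n(\theta_0)\,\mathbb E_\theta(\hat\theta-\theta)^2\ge\frac{M^2}{M^2+\pi^2}.\tag{2}$$

The next result covers the remaining values of $\nu$.

**Theorem 3.** *In both cases, $\mathcal R_n\asymp(n\log n)^{-1}$ if $\nu=3/2$, and $\mathcal R_n\asymp n^{-1}$ if $\nu>3/2$.*

**Remark 1.** For uniform latent points,
$$I_n(\theta)=\frac{d\sqrt{J(\theta)}}{2\theta}\Big(\int_{\mathbb R}\frac{\phi^2}{\Phi}\Big)\,n^{3/2}.$$
If the $Y_i$ were observed, $\max_iQ_i$ would have error of order $n^{-1}$. If the $X_i$ were observed, binary regression would also give $n^{-1}$. The rate $n^{-3/4}$ is therefore not visible in either of these simpler problems.

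The method of moments cannot reach the faster rates. The following statement covers the edge density, the moments of the degrees and the spectral moments $\operatorname{tr}(A/n)^k$.

**Proposition 4.** *In either case, let $\hat t$ be the vector of homomorphism densities of fixed graphs $H_1,\dots,H_r$ in the observed graph, and let $t(\theta)$ be its limit. Let $\Psi$ be a $C^1$ function with $\Psi(t(\theta))=\theta$ near an interior point $\theta_0$. Under $P_{\theta_0}$, $\sqrt n(\Psi(\hat t)-\theta_0)$ converges to a centered Gaussian law with strictly positive variance.*

The next two sections give the steps that lead to the theorems. All proofs are in Appendix B.

## 4 Lower bounds from the boundary layer

To pass from one scale to a nearby one, we can move the latent points, which changes the edge probabilities. We can also reweight them, which changes their law. We move the points near the boundary and account for the remaining change by reweighting. The same trade-off underlies the Hellinger–Kantorovich distance [14].

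**Proposition 5.** *Let $n^{-2}\le\epsilon\le\sigma/2$, with $\sigma$ below a small constant. If $\theta$ and $\theta'=\theta e^{-\epsilon}$ belong to $\Theta$, then*
$$H^2(P_\theta,P_{\theta'})\lesssim\epsilon^2\Big(n\int_0^1\frac{u^{b-1}}{(u\vee\sigma)^2}\,du+n^2\ell_n\sigma^b\Big).$$

This gives all the lower bounds up to constants. For the exact constant, we reveal everything except the norms of the nodes in a thin layer. Each edge inside the layer is then simulated from only one of its two endpoints, which makes the hidden norms conditionally independent. For $L\ge2$, put
$$g_L(x)=\int_0^Ly^{b-1}\phi(x-y)\,dy,\qquad h_L(x)=g_L'(x)+L^{b-1}\phi(x-L).$$

**Lemma 6.** *If $b<2$, then $K_b<\infty$ and $\int h_L^2/g_L\to K_b$ as $L\to\infty$.*

**Proposition 7.** *Assume (R) and $b<2$. Fix an interior point $\theta_0$, $M>0$ and $L\ge2$. Put $\sigma=(nJ(\theta_0))^{-1/2}$ and $N=na(\theta_0)\sigma^b$, and write $\theta=\theta_0-\sigma t$ with $|t|\le M(NK_b)^{-1/2}$. There is an experiment, with positive densities that are $C^1$ in $t$, for which the following hold uniformly in $t$.*

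1. *From its observation one can generate, without knowing $t$, a graph whose law is at Hellinger distance $o(1)$ from $P_\theta$.*
2. *Its Fisher information is at most $N\big(\int h_L^2/g_L+CL^{b-2}+o(1)\big)$, where $C$ does not depend on $L$.*

## 5 Norm recovery near the boundary and the estimator

In this section $b\le2$. Fix $\gamma>0$, sufficiently small in terms of $b$, and set
$$\omega=n^\gamma,\qquad\eta=\omega n^{-1/2},\qquad\delta=\omega\eta.$$
We write $O^*(x)$ for $O(\omega^kx)$, where $k$ is an absolute constant. Thus we may assume that every $O^*(n^{-b/4})$ below is $o(1)$.

Let $\mathcal L$ consist of the first $m=\lceil n/\log n\rceil$ nodes, and let $V$ consist of the others. If any step below is undefined, the estimator returns $\theta_-$.

### 5.1 Local charts

The edges that meet $\mathcal L$ provide rough coordinates. In case (P) the signs of the points are not identifiable, and the points near the origin are joined to every node. We therefore use a separate chart for each node near the boundary.

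**Lemma 8.** *From the edges inside $\mathcal L$ one can compute $\tilde\theta\in\Theta$. From the edges that meet $\mathcal L$ one can compute a set $\mathcal T\subset V$ and, for each $i\in\mathcal T$, a chart consisting of a set $\mathcal A_i\subset V\setminus\mathcal T$ and vectors $\tilde Y_j$, $j\in\mathcal A_i\cup\{i\}$. In the chart of $i$, write*
$$\tilde G_{jk}=\langle\tilde Y_j,\tilde Y_k\rangle,\qquad\Sigma_i=\sum_{j\in\mathcal A_i}w(\tilde G_{ij})\tilde Y_j\tilde Y_j^\top,\qquad v_i=4\tilde Y_i^\top\Sigma_i^{-1}\tilde Y_i.$$
*These objects can be chosen so that the following hold w.o.p.*

- *(a) $|\tilde\theta-\theta|\le\eta$. The set $\mathcal T$ contains all nodes of $V$ of depth at most $\delta$ and none of depth above $3\delta$. Moreover $|\mathcal T|=O^*(n^{1-b/2})$.*
- *(b) In each chart $\|\tilde Y_j-Y_j\|\le\eta$, after applying an orthogonal map to the $Y_j$ and, in case (P), changing some of their signs.*
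- *(c) In each chart $|\tilde G_{jk}|\le\theta_+$ in case (R), and $\tilde G_{jk}\ge1+1/\omega$ in case (P).*
- *(d) $\lambda_{\min}(\Sigma_i)\gtrsim n\ell_n$. In case (R), $v_i=(1+o(1))/(nJ(\theta))$.*

The transformations in (b) change neither $p_{jk}$ nor $Q_j$.

### 5.2 Removing the common error

We now use the edges inside $V$. In the chart of $i$, define
$$\kappa_{ij}=w(\tilde G_{ij})\tilde Y_j^\top\Sigma_i^{-1}\tilde Y_i,\qquad\hat G_{jk}=\tilde G_{jk}+\frac{A_{jk}-f(\tilde G_{jk})}{f'(\tilde G_{jk})},$$
$$\hat Q_i=2\sum_{j\in\mathcal A_i}\kappa_{ij}\hat G_{ij}-\sum_{j\ne k\in\mathcal A_i}\kappa_{ij}\kappa_{ik}\hat G_{jk}.\tag{3}$$
The first sum is a one-step correction in the spirit of [21]. The second cancels the first-order effect of the errors in the other points.

Fix $\varepsilon>0$ and a large constant $C_0$, and let
$$\sigma^2=\begin{cases}(1+\varepsilon)/(nJ(\tilde\theta))&\text{in case (R) with }b<2,\\ C_0/(n\log n)&\text{in case (P) with }b<2,\\ \eta^2&\text{if }b=2,\end{cases}\qquad N=|V|\,a(\tilde\theta)\,\sigma^b.$$
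Then $\sigma\le\eta$ and $N\gtrsim\omega^2$. By Lemma 8(d), $\max_iv_i\le\sigma^2$ w.o.p. To equalize the variances, let $\check Q_i$ be $\hat Q_i$ plus an independent $\mathcal N(0,(\sigma^2-v_i)_+)$ variable.

**Proposition 9.** *On an enlarged probability space there are independent standard Gaussian variables $Z_i$, $i\in V$, independent of the latent points and $\tilde\theta$, such that w.o.p.*
$$\sum_{i\in\mathcal T}\Big(1\wedge\frac{|\check Q_i-Q_i-\sigma Z_i|}{\sigma}\Big)=o(\sqrt N).$$

### 5.3 Locating the boundary

For a function $\psi$, put
$$S_\psi(s)=\sum_{i\in\mathcal T}\psi\Big(\frac{s-\check Q_i}{\sigma}\Big)-N\int\psi g.$$
Let $\bar\theta$ be the smallest zero of $S_{\psi_0}$, where $\psi_0(x)=1\wedge(1-x)_+$.

Let $\chi$ be a $C^2$ function supported in $[-L,L]$, where $1\le L\le\omega^{1/20}$, and put $D=\int\chi g'$. We allow $\chi$ to depend on $n$, provided that $\chi,\chi',\chi''$ stay bounded and that $D$ and $\int\chi^2g$ stay above a positive constant. The estimator $\hat\theta$ is the projection onto $\Theta$ of
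$$\bar\theta+\frac{\sigma}{ND}\,S_\chi(\bar\theta).\tag{4}$$

**Proposition 10.** *Let $\sigma_\theta$ be the value of $\sigma$ when $\tilde\theta=\theta$. Then*
$$\mathbb E_\theta(\hat\theta-\theta)^2\le(1+o(1))\,\frac{\sigma_\theta^{2-b}}{n\,a(\theta)}\cdot\frac{\int\chi^2g}{D^2}.$$

Averaging $\hat\theta$ over the added noise gives a function of $A$ alone whose risk is no larger.

## 6 Conclusions and future work

We found the minimax rate for the resolution of the power-law link of [1] under every latent law $F_\nu$. For regular links and $\nu<3/2$ we found the exact asymptotic risk. In that range the information about the scale comes from a vanishing fraction of the nodes.

We have not determined the constant for the power-law link. This would seem to require using the singularity of $w$ down to distance about $n^{-1/2}$, where our Gaussian approximation is too crude. We have also assumed that $\nu$ and the shape of the link are known. Adaptation to these, and the extension to sparse graphs, are not treated here.

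## Appendix A. Useful results

Besides the inequalities of Hoeffding, Bernstein and McDiarmid, we use the following facts.

**Lemma 11** ([17, Ch. 2]). *The metric $H$ dominates total variation and does not increase under Markov kernels. Its square is jointly convex and subadditive over products. If $H^2(P_\theta,P_{\theta'})\le1/4$, every estimator has mean squared error at least $(\theta-\theta')^2/16$ at $\theta$ or at $\theta'$.*

**Lemma 12** (van Trees inequality [7], with a squared cosine prior). *Consider positive densities that are $C^1$ in $t\in[-\tau,\tau]$, with Fisher information at most $\mathcal I$. Every estimator satisfies $\sup_t\mathbb E_t(\hat t-t)^2\ge(\mathcal I+\pi^2/\tau^2)^{-1}$.*

**Lemma 13** ([8]). *Let $\zeta_j$ be independent and centered, with $s^2=\sum_j\mathbb E\zeta_j^2>0$. The Wasserstein-1 distance between the law of $\sum_j\zeta_j$ and $\mathcal N(0,s^2)$ is at most $s^{-2}\sum_j\mathbb E|\zeta_j|^3\le\max_j\|\zeta_j\|_\infty$.*

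**Lemma 14** ([19, Cor. 4.4.8]). *A symmetric $m\times m$ matrix with independent centered entries in $[-1,1]$ on and above the diagonal has operator norm at most $C\sqrt m$ with probability at least $1-4e^{-m}$.*

**Lemma 15** ([18, Lemma 5.4]). *For $U,Y\in\mathbb R^{m\times d}$, with the minimum taken over orthogonal matrices,*
$$\min_O\|U-YO\|_F^2\le\frac{\|UU^\top-YY^\top\|_F^2}{2(\sqrt2-1)\lambda_{\min}(Y^\top Y)}.$$

## Appendix B. Proofs

### Proof of Proposition 4

Given the latent points, each coordinate of $\hat t$ has variance $O(n^{-2})$, and its mean is a U-statistic up to $O(1/n)$. Hoeffding's central limit theorem and the delta method give a Gaussian limit with variance $\operatorname{Var}h(Y_1)$, where
$$h(y)=\sum_{q=1}^r\partial_q\Psi(t(\theta_0))\sum_{v\in V(H_q)}\mathbb E\Big[\prod_{jk\in E(H_q)}f(\langle Y_j,Y_k\rangle)\,\Big|\,Y_v=y\Big].$$

Replacing $\theta_0$ by $\theta_0e^{2s}$ multiplies every $Y_v$ by $e^s$. The link is Lipschitz and is almost surely differentiable at each $G_{jk}$. We can therefore differentiate $\Psi(t(\theta_0e^{2s}))=\theta_0e^{2s}$ under the expectation, one vertex at a time. This gives
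$$2\theta_0=\frac{d}{ds}\,\mathbb E\,h(e^sY_1)\Big|_{s=0^-}.$$
So the continuous function $h$ is not constant on the support of $Y_1$, and its variance is positive. ∎

### Proof of Proposition 5

The variable $u_i=-\log\|X_i\|^2$ has density $\varpi(u)\propto e^{-ud/2}(1-e^{-u})^{b-1}$, and $|(\log\varpi)'(u)|\lesssim1+1/u$. Put $u_i^*=u_i-\epsilon\,(1\wedge u_i/\sigma)$. Let $P^*$ be the law of the graph with the same directions and with squared norms
$$Q_i^*=\theta'e^{-u_i^*}=\theta e^{-u_i}e^{-\epsilon(1-u_i/\sigma)_+}.$$

*Comparison of $P^*$ with $P_{\theta'}$.* Let $\lambda=\sigma/(\sigma-\epsilon)$. The density $\varpi^*$ of $u_i^*$ equals $\lambda\varpi(\lambda u)$ for $u<\sigma-\epsilon$ and $\varpi(u+\epsilon)$ otherwise. Hence
$$\Big|\log\frac{\varpi^*(u)}{\varpi(u)}\Big|\lesssim\epsilon\Big(1+\frac1{u\vee\sigma}\Big)\lesssim1.$$
The same kernel produces $P_{\theta'}$ from $(u_i)$ and $P^*$ from $(u_i^*)$. Therefore
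$$H^2(P^*,P_{\theta'})\le nH^2(\varpi^*,\varpi)\lesssim n\epsilon^2\int_0^1\frac{u^{b-1}}{(u\vee\sigma)^2}\,du.$$

*Comparison of $P^*$ with $P_\theta$.* Condition on the $X_i$. Each $G_{ij}$ is multiplied by a factor in $[e^{-\epsilon},1]$, and the factor is $1$ unless $u_i\wedge u_j\le\sigma$. That event has probability $O(\sigma^b)$.

In case (R), the squared Hellinger distance for one edge is $O(\epsilon^2)$. In case (P) it vanishes if $|G_{ij}|\le1$. Otherwise it is at most
$$\frac{C\epsilon^2}{(|G_{ij}|-1)\vee\epsilon},$$
because $f$ is Lipschitz, $f\gtrsim1$ and $1-f(t)\asymp|t|-1$ in the relevant range.

Given $X_i$ with $u_i\le\sigma$, the variable $G_{ij}$ is distributed as $\theta\|X_i\|T$. In case (P) we have $\theta\|X_i\|\ge1+c$, and $T$ has density proportional to $(1-t^2)^{b+(d-3)/2}$. So the density of $G_{ij}$ is bounded near $\pm1$, and the expected distance is $O(\epsilon^2\log(1/\epsilon))$. Summing over pairs gives $H^2(P^*,P_\theta)\lesssim n^2\sigma^b\epsilon^2\ell_n$ in both cases. The triangle inequality finishes the proof. ∎

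### Proof of Lemma 6

In $g_L'(x)=\int_0^Ly^{b-1}\phi'(x-y)\,dy$, write $1=(1-y)_++(y\wedge1)$ and integrate the second part by parts. The boundary term cancels $L^{b-1}\phi(x-L)$, so
$$h_L(x)=\int_0^LR(x,y)\,y^{b-1}\phi(x-y)\,dy,$$
$$R(x,y)=-(1-y)_+(x-y)+b\,\mathbf 1_{y<1}+\frac{b-1}{y}\,\mathbf 1_{y>1}.$$
By Cauchy–Schwarz, $h_L^2/g_L\le\int_0^\infty R(x,y)^2y^{b-1}\phi(x-y)\,dy$. This bound is integrable in $x$ when $b<2$. Since $h_L^2/g_L\to g'^2/g$ pointwise, dominated convergence applies. ∎

### Proof of Proposition 7

Implicit constants may depend on $L$, except in (5). By (1), the variable $x_i=(\theta_0-Q_i)/\sigma$ has density
$$r_t(x)=\frac Nn(x-t)^{b-1}c_n(t,x),\qquad c_n(t,x)=\Big(\frac{\theta_0}{\theta}\Big)^{d/2+b-1}\Big(1-\frac{\sigma x}{\theta_0}\Big)^{d/2-1},$$
on $t<x<\theta_0/\sigma$. On bounded sets, $c_n\to1$ and its first derivatives tend to $0$.

*The experiment.* Let $\mathcal B=\{i:x_i\le L\}$, so that $\mathbb E|\mathcal B|\lesssim N=o(n)$. Let $\mathcal D$ consist of all the directions $Y_i/\|Y_i\|$, the set $\mathcal B$, and the values $x_j$ for $j\notin\mathcal B$.

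Put $\bar Y_j=\sqrt{\theta_0}\,Y_j/\|Y_j\|$ for $j\in\mathcal B$ and $\bar Y_j=Y_j$ otherwise. The quantities
$$\bar G_{ij}=\langle\bar Y_i,\bar Y_j\rangle,\qquad\bar p_{ij}=f(\bar G_{ij}),\qquad\dot p_{ij}=-\frac{\sigma f'(\bar G_{ij})\bar G_{ij}}{2\theta_0},\qquad\beta_{ij}=\frac{(1+\mathbf 1_{j\in\mathcal B})\,\dot p_{ij}}{\bar p_{ij}(1-\bar p_{ij})}$$
are functions of $\mathcal D$. For $i\in\mathcal B$, Taylor's formula gives
$$p_{ij}=\bar p_{ij}+\dot p_{ij}(x_i+x_j\mathbf 1_{j\in\mathcal B})+O(\sigma^2).$$
For ordered pairs $(i,j)$ with $i\in\mathcal B$ and $j\ne i$, let $A'_{ij}$ be conditionally independent Bernoulli variables with log-odds $\operatorname{logit}(\bar p_{ij})+\beta_{ij}x_i$. The experiment consists in observing $(\mathcal D,A')$.

*Generating the graph.* If $i,j\notin\mathcal B$, draw the edge with probability $p_{ij}$, which is known from $\mathcal D$. If only $i$ is in $\mathcal B$, use $A'_{ij}$. If both are in $\mathcal B$, use $A'_{ij}$ or $A'_{ji}$ according to a fair coin.

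Given the latent points, the resulting edges are independent. Their means equal $p_{ij}$, except on at most $n|\mathcal B|$ pairs where the difference is $O(\sigma^2)$. The squared Hellinger distance is therefore $O(nN\sigma^4)=O(N/n)=o(1)$. This proves part 1.

*The score.* Given $\mathcal D$, the likelihood ratio of the row $A'_{i\cdot}$ at $x_i=x$ against $x_i=0$ is $e^{x\xi_i-\Lambda_i(x)}$. Here $\xi_i=\sum_j\beta_{ij}(A'_{ij}-\bar p_{ij})$, and $\Lambda_i$ is the cumulant generating function of $\xi_i$ when $x_i=0$. With respect to a measure that does not depend on $t$, the observation has density
$$\prod_{j\notin\mathcal B}r_t(x_j)\prod_{i\in\mathcal B}q_i(t),\qquad q_i(t)=\int_t^Lr_t(x)e^{x\xi_i-\Lambda_i(x)}\,dx.$$

Let $s_i$ be the logarithmic derivative of the $i$th factor. The $s_i$ are independent given $\mathcal D$. Moreover, $\mathbb E[s_i\mid\mathcal D]$ is the score of the part of $\mathcal D$ that concerns node $i$, so these conditional means are independent and centered. The Fisher information is thus $n\mathbb Es_1^2$.

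If $1\notin\mathcal B$, then $s_1=-(b-1)/(x_1-t)+O(\sigma)$. Hence
$$n\,\mathbb E[s_1^2;\,1\notin\mathcal B]\le C(NL^{b-2}+1),\tag{5}$$
with $C$ independent of $L$.

The remaining part is $n\,\mathbb E_0[q_1'(t)^2/q_1(t)]$. Under $\mathbb E_0$, node $1$ is placed in $\mathcal B$ and its row is drawn with $x_1=0$, while the other nodes keep their law. We have $|\beta_{1j}|\lesssim n^{-1/2}$. Along any admissible sequence of values of $t$, the law of large numbers gives
$$\sum_j\beta_{1j}^2\bar p_{1j}(1-\bar p_{1j})=\frac{\sigma^2}{4\theta_0^2}\sum_j(1+\mathbf 1_{j\in\mathcal B})^2w(\bar G_{1j})\bar G_{1j}^2\longrightarrow1$$
in probability. Thus $\xi_1$ converges in law to a standard Gaussian $Z$. Also $\Lambda_1(x)\to x^2/2$ and $\Lambda_1'(x)\to x$ in probability, uniformly on $[-L,L]$.

Substitute $x=t+y$ in $q_1$ and then differentiate. This shows that $q_1$ is $C^1$ and that, in law,
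$$\frac nN\big(q_1(t),\,q_1'(t)\big)\longrightarrow\frac{\big(g_L(Z),\,-h_L(Z)\big)}{\phi(Z)}.$$
The same formula gives $(n/N)\,q_1'^2/q_1\le Ce^{C|\xi_1|}$, since $\Lambda_1$ and $\Lambda_1'$ are bounded on $[-L,L]$. The variable $\xi_1$ is uniformly sub-Gaussian by Hoeffding's inequality, so the expectations converge:
$$n\,\mathbb E_0[q_1'^2/q_1]=N\Big(\int h_L^2/g_L+o(1)\Big).$$
Together with (5) and $N\to\infty$, this proves part 2. ∎

### Proof of Lemma 8

Put $\eta_0=m^{-1/2}\log n=o(\eta)$. All estimates in this proof hold w.o.p. In each case we estimate $\theta$, and the squared norms near the boundary, within $O(\eta_0)$. We then let $\mathcal T$ be the set of nodes of $V$ whose estimated squared norm is at least $\tilde\theta-2\delta$. This gives (a), where the bound on $|\mathcal T|$ follows from (1) and Bernstein's inequality.

**Case (R).** We first locate the nodes of $\mathcal L$ by a standard trace-penalized program, as in [15]. Let $f_*$ be a primitive of $f$, and let $G$ be the Gram matrix of $\mathcal L$. By Lemma 14, the matrix $E=(A_{jk}-f(G_{jk}))_{j,k\in\mathcal L}$ satisfies $\|E\|_{op}\le\lambda:=C\sqrt m$. Let $\hat M$ minimize
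$$\sum_{j,k\in\mathcal L}\big(f_*(M_{jk})-A_{jk}M_{jk}\big)+\lambda\operatorname{tr}M$$
over positive semidefinite matrices with diagonal entries at most $\theta_+$.

Put $\Delta=\hat M-G$, and let $\Pi$ be the orthogonal projection onto $\ker G$. Then $\Pi\Delta\Pi\succeq0$, $E-\lambda I\preceq0$, and $\Delta-\Pi\Delta\Pi$ has rank at most $2d$. Strong convexity gives
$$c\|\Delta\|_F^2\le\langle E-\lambda I,\Delta\rangle\le\langle E-\lambda I,\Delta-\Pi\Delta\Pi\rangle\le2\lambda\sqrt{2d}\,\|\Delta\|_F.$$

Let $\hat Y\hat Y^\top$ be the best rank $d$ approximation of $\hat M$. Its Frobenius distance to $G$ is at most $2\|\Delta\|_F\lesssim\sqrt m$, and the rows satisfy $\|\hat Y_l\|^2\le\theta_+$. Since $\sum_{l\in\mathcal L}Y_lY_l^\top\succeq cmI$, Lemma 15 gives, after an orthogonal map,
$$\sum_{l\in\mathcal L}\|\hat Y_l-Y_l\|^2\lesssim1.\tag{6}$$
Let $\tilde\theta$ be the projection onto $\Theta$ of $\frac{d+2b}{dm}\sum_l\|\hat Y_l\|^2$. As $\mathbb EQ_l=\theta d/(d+2b)$, its error is $O(\eta_0)$.

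For $j\in V$, let $\tilde Y_j$ minimize
$$\sum_{l\in\mathcal L}\big(f_*(\langle y,\hat Y_l\rangle)-A_{jl}\langle y,\hat Y_l\rangle\big)\quad\text{over }\|y\|^2\le\theta_+.$$
This function is $cm$-strongly convex. Its gradient at $Y_j$ is $O(\sqrt m\log n)$, by (6) and Hoeffding's inequality. Hence $\|\tilde Y_j-Y_j\|\lesssim\eta_0$. We use these vectors in every chart, with $\mathcal A_i=V\setminus\mathcal T$. This gives (b) and (c).

Since $m+|\mathcal T|=o(n)$, we have $\Sigma_i/n=\mathbb E[w(G_{ij})Y_jY_j^\top\mid Y_i]+o(1)$. This expectation is at least $cI$. By rotational symmetry it has $Y_i$ as an eigenvector, with eigenvalue
$$\mathbb E[w(G_{ij})G_{ij}^2\mid Y_i]/Q_i=4\theta J(\theta)+o(1).$$
This gives (d).

**Case (P).** Put $\bar f=1-f$. This function is even and Lipschitz, with $\bar f'(t)=2t^{-3}\mathbf 1_{|t|>1}$. Let $Y$ have the law of $Y_1$. For unit vectors $u,u'$ with $\langle u,u'\rangle=s$, define
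$$\mu_0(\theta)=\mathbb E\bar f(G_{12}),\qquad\mu_1(\theta,r)=\mathbb E\bar f(r\langle u,Y\rangle),$$
$$\mu_2(\theta,r,r',s)=\mathbb E\big[\bar f(r\langle u,Y\rangle)\bar f(r'\langle u',Y\rangle)\big].$$
These functions are Lipschitz in $\theta,r,r'$. At the true arguments they are estimated within $\eta_0$ by, respectively, the density of non-edges inside $\mathcal L$, the fraction of $\mathcal L$ not joined to $j$, and the fraction of $\mathcal L$ joined to neither $j$ nor $k$.

*Scale and norms.* We have $\mu_0'\ge c$ on $\Theta$, so inverting $\mu_0$ gives $\tilde\theta=\theta+O(\eta_0)$. Here and below, inverting means choosing the closest value on the stated interval.

Let $r_0=\theta_-^{-1/4}<1$. The function $\mu_1$ is nondecreasing in $r$. Since $r_0\sqrt{\theta_-}>1$, we have $\partial_r\mu_1\ge c$ on $[r_0,\sqrt{\theta_+}]$. Inverting $\mu_1(\tilde\theta,\cdot)$ on this interval gives $\tilde r_j=(\|Y_j\|\vee r_0)+O(\eta_0)$. From now on we use only the nodes of $V'=\{j\in V:\tilde r_j\ge1\}$.

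*Inner products.* We use an integration by parts of the kind familiar from Slepian's inequality (see [12]). Let $\rho$ be the density of $Y$, and put $\rho^*(y)=\rho(y)(\theta-\|y\|^2)/(2b)$, so that $\nabla\rho^*=-y\rho$. Differentiate $\mu_2$ in the angle between $u$ and $u'$. Then integrate by parts in the direction of their plane that is orthogonal to $u'$. This gives
$$\partial_s\mu_2=rr'\int\bar f'(r\langle u,y\rangle)\,\bar f'(r'\langle u',y\rangle)\,\rho^*(y)\,dy.\tag{7}$$

Let $0<s<1$. Under $\rho^*$, the density of $(z,z')=(\langle u,y\rangle,\langle u',y\rangle)$ is a nonincreasing function of $z^2+z'^2-2szz'$, strictly decreasing where it is positive. The function $\bar f'$ is odd and nonnegative on $\mathbb R_+$. Pairing $(z,z')$ with $(z,-z')$ shows that (7) is nonnegative. It is strictly positive if the half-spaces $r\langle u,y\rangle>1$ and $r'\langle u',y\rangle>1$ meet in the ball of radius $\sqrt\theta$. The same conclusion is immediate for $s=1$.

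If $r,r'\ge1$ and $s\ge1/\theta$, both half-spaces contain $\sqrt\theta\,(u+u')/\|u+u'\|$, because $\theta(1+s)/2>1$. The right side of (7) is continuous in all its parameters. By compactness, $\partial_s\mu_2\ge c$ for $\theta\in\Theta$, $r,r'\in[1,\sqrt{\theta_+}]$ and $s\in[1/\theta,1]$.

Invert $\mu_2(\tilde\theta,\tilde r_j,\tilde r_k,\cdot)$ on $[1/\tilde\theta,1]$ to obtain $\tilde s_{jk}$. Put $\Gamma_{jk}=1\vee\tilde r_j\tilde r_k\tilde s_{jk}$ and $\Gamma_{jj}=\tilde r_j^2$. Since $\mu_2$ is even in $s$ and $\|Y_j\|\|Y_k\|/\theta\le1$,
$$\Gamma_{jk}=(1\vee|G_{jk}|)+O(\eta_0)\qquad(j,k\in V').\tag{8}$$

*Choice of the chart.* Fix $i\in\mathcal T$. Choose $k\in V'$ such that
$$\Big|\Gamma_{kk}-\frac{1+\tilde\theta}2\Big|\le\frac1{\log n},\qquad\frac1{\log n}\le\Gamma_{ik}-1\le\frac2{\log n}.$$
Such a node exists. Indeed, since $d\ge2$, the sphere $\|y\|^2=(1+\theta)/2$ meets the hyperplane $\langle y,Y_i\rangle=1$ transversally, so a region of probability $\gtrsim(\log n)^{-2}$ qualifies.

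Change signs so that $G_{ik}>0$ and $G_{jk}\ge0$ for all $j$. Fix a small constant $\varrho$, with $\varrho^2<(\theta_--1)/4$, such that all $y,y'$ within distance $2\varrho$ of $Y_k$ satisfy
$$\langle y,y'\rangle\ge1+c,\qquad\|y\|^2\le\theta-c,\qquad\langle y,Y_i\rangle>0.$$
Define
$$\mathcal A_i=\{j\in V'\setminus\mathcal T:\ \Gamma_{jj}+\Gamma_{kk}-2\Gamma_{jk}\le\varrho^2,\ \ \Gamma_{ij}\ge1+2/\omega\}.$$
If $G_{jk}\le1$, then $\Gamma_{jj}+\Gamma_{kk}-2\Gamma_{jk}\ge(\theta-1)/2-o(1)>\varrho^2$. So by (8), every $j\in\mathcal A_i$ satisfies $\|Y_j-Y_k\|\le2\varrho$. All inner products within $\mathcal A_i\cup\{i\}$ therefore exceed $1$, and $\Gamma$ estimates them within $O(\eta_0)$.

*Coordinates and information.* For dyadic $h$ between $3/\omega$ and a small constant, consider the slab
$$D_h=\{y:\ \|y-Y_k\|\le\varrho/2,\ \ h\le\langle y,Y_i\rangle-1<2h\}.$$
Every node of $V$ in $D_h$ belongs to $\mathcal A_i$. The slab is a union of parallel $(d-1)$-dimensional discs of radius at least $\varrho/4$, lying in hyperplanes at distance $\asymp1$ from the origin. The mean square of a unit linear form over such a disc is bounded below, and so is $\rho$. Thus $\mathbb E[YY^\top\mathbf 1_{D_h}(Y)]\succeq chI$. Hoeffding's inequality, with a union bound over $i,k,h$, gives
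$$\sum_{j\in V:\,Y_j\in D_h}Y_jY_j^\top\succeq cnh\,I.\tag{9}$$

By (9) with $h\asymp1$ and the Cauchy–Binet formula, some $d$ nodes of $\mathcal A_i$ have Gram determinant at least $c$. Choose a $d$-element set $S\subset\mathcal A_i$ maximizing $\det\Gamma_{SS}$, and put $\tilde Y_j=\Gamma_{SS}^{-1/2}\Gamma_{Sj}$. With $G$ in place of $\Gamma$, this formula returns the $Y_j$ up to one orthogonal map. Hence $\|\tilde Y_j-Y_j\|\lesssim\eta_0$ after that map, which gives (b) and (c).

Finally, $w(\tilde G_{ij})\asymp1/h$ when $Y_j\in D_h$. By (9), each of the $\asymp\log\omega\asymp\log n$ disjoint slabs contributes at least $cnI$ to $\Sigma_i$. This gives (d). ∎

### Proof of Proposition 9

Let $\mathcal H$ be generated by the latent points and the edges that meet $\mathcal L$. Condition on $\mathcal H$, on the event of Lemma 8. The edges inside $V$ are then independent with means $p_{jk}$.

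In the chart of $i$, properties (b) and (c) place $G_{jk}$ and $\tilde G_{jk}$ in an interval on which $|f'|\asymp1$ and $|f''|\lesssim1$. Hence
$$\hat G_{jk}=G_{jk}+\frac{A_{jk}-p_{jk}}{f'(\tilde G_{jk})}+O(\eta^2).$$
Also $w(\tilde G_{ij})\lesssim\omega$, so $|\kappa_{ij}|\lesssim\omega/n$ by (d).

By construction $\sum_j\kappa_{ij}\tilde Y_j=\tilde Y_i$, so $\|Y_i-\sum_j\kappa_{ij}Y_j\|\lesssim\omega\eta$. It follows that
$$2\sum_j\kappa_{ij}G_{ij}-\sum_{j\ne k}\kappa_{ij}\kappa_{ik}G_{jk}=Q_i-\Big\|Y_i-\sum_j\kappa_{ij}Y_j\Big\|^2+\sum_j\kappa_{ij}^2Q_j=Q_i+O^*(1/n).$$
The noise in the double sum of (3) consists of at most $n^2$ independent centered terms of size $O(\omega^2/n^2)$. It is therefore $O^*(1/n)$ w.o.p. So, w.o.p. and for all $i\in\mathcal T$,
$$\check Q_i=Q_i+E_i+E_i'+O^*(1/n),\qquad E_i=2\sum_{j\in\mathcal A_i}\kappa_{ij}\frac{A_{ij}-p_{ij}}{f'(\tilde G_{ij})},\tag{10}$$
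where $E_i'$ is the added Gaussian variable.

Because $\mathcal A_i\cap\mathcal T=\emptyset$, the variables $E_i$ involve disjoint sets of edges and are conditionally independent. Since $v_i=4\sum_j\kappa_{ij}^2/w(\tilde G_{ij})$ and $p_{ij}=f(\tilde G_{ij})+O(\eta)$, the conditional variance of $E_i$ is $v_i+O^*(n^{-3/2})$. Its summands are $O(\omega/n)$. By Lemma 13, the conditional law of $E_i+E_i'$ is at Wasserstein-1 distance $O^*(1/n)$ from $\mathcal N(0,\sigma^2)$.

Couple each $E_i+E_i'$ optimally with a variable $\sigma Z_i$, independently over $i$. For $i\notin\mathcal T$, and off the event of Lemma 8, draw $Z_i$ afresh. Then the $Z_i$ are independent standard Gaussians, independent of $\mathcal H$.

The variables $1\wedge|E_i+E_i'-\sigma Z_i|/\sigma$ are conditionally independent, with means $O^*(n^{-1/2})$. By (10) and Bernstein's inequality, the sum in the statement is w.o.p. at most
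$$|\mathcal T|\,O^*(n^{-1/2})+\log^2n=O^*(n^{(1-b)/2})+\log^2n.$$
Since $N\gtrsim n^{1-b/2}/\log n$, the first term is $\sqrt N\,O^*(n^{-b/4})$. Since $N\gtrsim\omega^2$, the second is $o(\sqrt N)$. ∎

### Proof of Proposition 10

Put $W_i=(\theta-Q_i)/\sigma-Z_i$ for $i\in V$. Given $\tilde\theta$, these variables are independent and identically distributed, because $\tilde\theta$ depends only on the graph induced on $\mathcal L$. Until the last step, expectations are conditional on $\tilde\theta$, with $|\tilde\theta-\theta|\le\eta$.

By (1), the density of $(\theta-Q_i)/\sigma$, multiplied by $|V|$, equals $Ny^{b-1}(1+O(\eta+\sigma y))$ for all $y>0$. Hence, for bounded $\psi$ vanishing on $(L+1,\infty)$,
$$\mathbb E\sum_{i\in V}\psi(W_i)=N\int\psi g+O(N\eta L^3)=N\int\psi g+o(\sqrt N).\tag{11}$$
The last equality holds because $\sqrt N\,\eta=O^*(n^{-b/4})$.

W.o.p., every $i\in V\setminus\mathcal T$ has $W_i\ge\delta/\sigma-\log n>L+1$. The functions $\psi_0$ and $\chi$ are bounded and Lipschitz. For either of them, Proposition 9 therefore gives w.o.p., uniformly in $|u|\le1$,
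$$S_\psi(\theta+\sigma u)=\sum_{i\in V}\psi(W_i+u)-N\int\psi g+o(\sqrt N).\tag{12}$$

*The first estimate.* On $[-1,1]$, the function $u\mapsto\int\psi_0(x+u)g(x)\,dx$ has derivative at most $-c$. At $u=\pm N^{-1/3}$, the sum in (12) is within $\sqrt N\log n$ of its mean w.o.p., by Bernstein's inequality. This is smaller than the drift $cN^{2/3}$ given by (11). Since $S_{\psi_0}$ is continuous and nonincreasing, $\bar u=(\bar\theta-\theta)/\sigma$ satisfies $|\bar u|\le N^{-1/3}$ w.o.p.

*The correction.* We have $\int\chi'g=-D$. By (11) and Bernstein's inequality, w.o.p.,
$$\sum_i\chi'(W_i)=-ND+O(L\sqrt N\log n),\qquad\#\{i:W_i\le L+1\}\lesssim NL^2.$$
Expand (12) to second order in $\bar u$. The error is $O(N^{1/6}L\log n+N^{1/3}L^2)=o(\sqrt N)$, so
$$S_\chi(\bar\theta)=\Xi-\bar uND+o(\sqrt N),\qquad\Xi=\sum_{i\in V}\big(\chi(W_i)-\mathbb E\chi(W_i)\big).$$
Substituting in (4) gives, w.o.p.,
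$$|\hat\theta-\theta|\le\frac{\sigma}{ND}\big(|\Xi|+o(\sqrt N)\big).$$

By (11), $\mathbb E\Xi^2\le(1+o(1))N\int\chi^2g$. Moreover, $\sigma^2/N=(1+o(1))\,\sigma_\theta^{2-b}/(na(\theta))$. The exceptional events contribute $O(n^{-4})$ to the risk, because $\hat\theta\in\Theta$. Averaging over $\tilde\theta$ proves the claim. ∎

### Proof of Theorems 1, 2 and 3

*Lower bounds up to constants.* Apply Proposition 5 with the following choices, where $c$ is a small constant.

| Range | $\sigma$ | $\epsilon^2$ |
|---|---|---|
| $b<2$ | $(n\ell_n)^{-1/2}$ | $c\,\sigma^{2-b}/n$ |
| $b=2$ | $n^{-1/2}$ | $c/(n\log n)$ |
| $b>2$ | $n^{-1/2}$ | $c/n$ |

In these three ranges, the integral in Proposition 5 has order $\sigma^{b-2}$, $\log n$ and $1$ respectively. In each range, $n^{-2}\le\epsilon\le\sigma/2$ and $H^2\le1/4$ for large $n$. Lemma 11 gives $\mathcal R_n\gtrsim\epsilon^2$. These are the lower bounds of Theorems 1 and 3.

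*The exact lower bound.* In the notation of Proposition 7, $I_n(\theta_0)=NK_b/\sigma^2$. Project any estimator onto the interval in (2). This does not increase its risk there, and it makes the normalized loss at most $4M^2$. By part 1 of Proposition 7, the normalized risk changes by $o(1)$ when the estimator is applied to the generated graph. By part 2 and Lemma 12, the left side of (2) is at least
$$\frac{K_b}{\int h_L^2/g_L+CL^{b-2}+\pi^2K_b/M^2}.$$
Letting $L\to\infty$ and using Lemma 6 proves (2). Since $a$ and $J$ are continuous, letting $M\to\infty$ gives the global lower bound of Theorem 2.

*Upper bounds for $b<2$.* By Lemma 6, $g'/g\in L^2(g\,dx)$. Approximating it in this space, choose a fixed compactly supported $C^2$ function $\chi$ with $D>0$ and
$$\frac{\int\chi^2g}{D^2}\le\frac{1+\varepsilon}{K_b}.$$
In case (R), Proposition 10 gives $I_n(\theta)\,\mathbb E_\theta(\hat\theta-\theta)^2\le(1+\varepsilon)^2+o(1)$, uniformly on $\Theta$. Since $\varepsilon$ is arbitrary, Theorem 2 follows.

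In case (P), it gives a risk of order at most $n^{-1}(n\log n)^{-(2-b)/2}$, which is the rate in Theorem 1. The statement about $\alpha$ follows because $\theta\mapsto\theta^{-2}$ is bi-Lipschitz on $\Theta$.

*Upper bound for $b=2$.* Here $g(x)=x\Phi(x)+\phi(x)$ and $g'=\Phi$. Take $L=\omega^{1/20}$. Choose $\chi$ supported in $[1,L]$, with two bounded derivatives, such that $0\le\chi(x)\le1/x$ and $\chi(x)=1/x$ on $[2,L/2]$. Then $D\asymp\int\chi^2g\asymp\log n$, and Proposition 10 gives a risk $O(1/(n\log n))$.

*Upper bound for $b>2$.* Use the estimator $\tilde\theta$ from the proof of Lemma 8, with $\mathcal L$ equal to the set of all nodes. Its construction does not require $b\le2$. In case (P), the density of non-edges has variance $O(1/n)$ and $\mu_0'\ge c$. In case (R), (6) shows that, before projection, $\tilde\theta$ is w.o.p. within $O(n^{-1/2})$ of $\frac{d+2b}{dn}\sum_iQ_i$, which has mean $\theta$ and variance $O(1/n)$. In both cases the risk is $O(1/n)$. ∎
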